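# Asymptotic Minimax Theorems for Convex Classes of Distributions

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\mathscr C$ be a dominated convex class of distributions on $R^d$ with continuous marginals. The asymptotic minimax risk for estimating the distribution function is bounded below by a supremum $\Gamma$ of Gaussian risks. We show that $\Gamma$ is always the exact value for Cramér–von Mises loss. For Kolmogorov loss and other regular subconvex losses it is the exact value whenever the efficient influence functions are uniformly square integrable. One estimator is then optimal for all these losses, both globally and near every point of $\mathscr C$. No compactness or smoothness is assumed, and the influence functions need not be estimable. If the model is enlarged by $cn^{-1/2}$ in total variation and $c\downarrow0$, a modified Gaussian formula is exact with no integrability condition. For the model itself some condition is needed: on the line the Kolmogorov value can exceed $\Gamma$ by a factor of order $(\log(2+1/\Gamma))^{1/2}$, and by no more.

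## 1. Introduction

Dvoretzky, Kiefer and Wolfowitz [6] showed that the sample distribution function (df) is asymptotically minimax when the underlying df is only known to be continuous. Kiefer and Wolfowitz [9] showed that knowledge of concavity does not change this. Millar [13] explained such results by finding a full Gaussian shift experiment near one member of the class. He also treated certain classes, described by one subspace at one distribution, in which the sample df can be improved.

Behind these results lies a broader problem: given a class $\mathscr C$, what is its asymptotic minimax risk? Millar's method, like that of Koshevnik and Levit [11], supplies a candidate. At each $G\in\mathscr C$, project the Brownian bridge on the tangent space of $\mathscr C$, and call the result $Z_G$. For a subconvex loss $l$ the asymptotic minimax risk is at least
$$\Gamma=\sup_{G\in\mathscr C}El(Z_G).$$
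Bounds of this kind are the basis of semiparametric theory [3], but they need not be attainable [17]. Attaining the bound at $G$ essentially requires a consistent estimate of the efficient influence function there [10], and in large models this cannot be done uniformly [18].

This paper treats convex classes, and shows that estimation of the influence function can be dispensed with. The results, for dominated classes with continuous marginals, are as follows.

(i) If the efficient influence functions are uniformly square integrable, then $\Gamma$ is the exact value for all regular subconvex losses, and one estimator attains it (Theorem 5.1).

(ii) If the model may be wrong by $cn^{-1/2}$ in total variation, with $c\downarrow0$, the value is given by the same formula with approximate tangent spaces. No integrability condition is needed (Theorem 5.2).

(iii) For Cramér–von Mises loss the Gaussian bound is exact with no further condition (Theorem 5.3).

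(iv) For Kolmogorov loss it can be wrong by an arbitrarily large factor. Theorem 7.1 finds the order of the largest possible discrepancy on the line.

The idea behind (i) and (ii) is roughly this. On a convex class there is one unbiased estimator whose total variance nowhere exceeds the largest total variance in the information bound. Estimate its covariance matrix from a few observations, and discard the distributions that disagree with the estimate. What remains is again convex. Either the estimated matrix is nearly the information bound at some remaining distribution, or the largest total variance has dropped. It can drop only finitely often. The final estimator need not be efficient at the true $F$, but its error has nearly the efficient law of a nearby member of the class. This is all that a minimax theorem requires.

For a real linear functional on a convex class, the minimax risk is known up to constant factors [5, 8, 15]. Van der Laan [12] used convexity to obtain pointwise efficiency of maximum likelihood under consistency and empirical process conditions. Our Proposition 4.1 belongs to the duality tradition of [8, 15], and Proposition 4.2 is related to Hampel's bounded influence problem [16]. The stopping argument is modelled on the proof of Szemerédi's regularity lemma [19]. A failure of Gaussian rates related to (iv), for heavy-tailed means in high dimension, appears in [1].

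Section 6 contains examples. It also strengthens the principal examples of [9] and [13]: for decreasing densities and for monotone failure rates, the Kolmogorov and Cramér–von Mises minimax risks equal the unrestricted ones at *every* sample size.

## 2. Decision Theoretic Preliminaries

Distributions on $R^d$ are identified with their df's, and all are assumed to have continuous marginals. Except in Sect. 6c, *$\mathscr C$ is convex and dominated by a $\sigma$-finite measure $\mu$.* Write $Fu=\int u\,dF$. For $t\in(-\infty,\infty]^d$ let $1_t$ be the indicator of $\{x\le t\}$. The supremum, total variation and $L^2(G)$ norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_G$.

The decision space consists of the bounded right continuous functions on $R^d$, with the $\sigma$-field generated by evaluations. A measurable $l\ge0$ on this space is a *regular subconvex loss* if:

- the sets $\{l\le b\}$ are convex and symmetric;
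- each $\min(l,b)$ is uniformly continuous;
- $l(x)$ is bounded by a polynomial in $\|x\|$.

Examples are $\|x\|^p$ and all bounded continuous increasing functions of $\|x\|$. The letter $l$ always denotes such a loss. For $n$ independent observations and a class $\mathscr P$ put
$$(2.1)\qquad R_n(\mathscr P,l)=\inf_{\tilde F}\sup_{P\in\mathscr P}E_P\,l(n^{1/2}(\tilde F-P)),$$
the infimum being over all estimators, randomized or not.

A *$q$-grid* divides each axis into $q$ intervals, closed on the left. It divides $R^d$ into $k=q^d$ boxes $I_j$ with upper corners $t_j$. Put $\pi t=t_j$ for $t\in I_j$. The grid *fits* $P$ if each interval has marginal probability at most $3/q$.

Let $\hat F_n$ be the sample df and $\alpha_n=n^{1/2}(\hat F_n-P)$. We use two standard facts ([20], Sects. 2.8 and 2.14):
$$(2.2)\qquad \sup_{n,P}E\|\alpha_n\|^p<\infty\quad\text{for all }p,$$
$$(2.3)\qquad \omega(q):=\limsup_n\ \sup\,(E\|\alpha_n-\alpha_n\circ\pi\|^2)^{1/2}\to0\quad(q\to\infty).$$
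The supremum in (2.3) is over $P$ and the $q$-grids fitting $P$. On the line, the modulus of continuity of the Brownian bridge gives $\omega(q)=O((q^{-1}\log q)^{1/2})$.

We also use the Hájek–Le Cam theorem in the following form ([13], Proposition 2.1 and its proof). If a sequence of experiments converges weakly, the lower limit of their minimax risks is at least the Bayes risk of any finitely supported prior in the limit experiment.

## 3. Gaussian Lower Bounds

Let $V$ be the linear span of $\mathscr C-\mathscr C$. By convexity, each element of $V$ is a multiple of a difference of two members of $\mathscr C$. Let $L_0^2(G)$ be the mean zero functions in $L^2(G)$. The *tangent space* at $G\in\mathscr C$ is
$$(3.1)\qquad T(G)=\text{closure of }\{h\in L^2_0(G):hG\in V\}.$$
A finite dimensional space $H\subset L_0^2(G)$ of bounded functions is *$\eta$-tangent* at $G$ if
$$(3.2)\qquad \inf_{\nu\in V}\|hG-\nu\|_1\le\eta\|h\|_G\quad\text{for all }h\in H.$$

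Let $W$ be the isonormal process on $L_0^2(G)$. For a closed subspace $H$, with orthogonal projection $\Pi_H$, put
$$Z_{G,H}(t)=W(\Pi_H1_t),\qquad Z_G=Z_{G,T(G)}.$$
The function $\Pi_{T(G)}1_t$ is the efficient influence function for $F(t)$ at $G$. The process $Z_{G,H}$ is a conditional expectation of the $G$-Brownian bridge. So it has continuous paths, and (2.2), (2.3) and Jensen's inequality give
$$(3.3)\qquad \sup_{G,H}E\|Z_{G,H}\|^p<\infty,\qquad E\|Z_{G,H}-Z_{G,H}\circ\pi\|^2\le\omega(q)^2$$
for every $q$-grid fitting $G$. Define
$$\Gamma(\mathscr C,l)=\sup_{G\in\mathscr C}El(Z_G),\qquad \Gamma_2(\mathscr C)=\sup_{G\in\mathscr C}E\int Z_G^2\,dG,$$
$$\Gamma^*(\mathscr C,l)=\lim_{\eta\downarrow0}\ \sup\{El(Z_{G,H}):G\in\mathscr C,\ H\ \eta\text{-tangent at }G\}.$$
Finally, let $\mathscr C_n(c)$ consist of all $P$ with $\|P-F\|_1\le cn^{-1/2}$ for some $F\in\mathscr C$.

The next result is a variant of the argument of [13]. Part (b) needs some attention to uniformity.

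**Proposition 3.1.** (a) $\liminf_nR_n(\mathscr C,l)\ge\Gamma(\mathscr C,l)$.

(b) *For every $c>0$,* $\liminf_nR_n(\mathscr C_n(c),l)\ge\Gamma^*(\mathscr C,l)$.

(c) *For the loss $n\int(\tilde F-F)^2dF$, the lower limit of the minimax risk on $\mathscr C$ is at least $\Gamma_2(\mathscr C)$.*

*Proof.* By (3.3) we may assume $l$ bounded, hence uniformly continuous. Fix $G$ and a space $H$ with orthonormal basis $h_1,\dots,h_r$. For (a), suppose that $\nu_i:=h_iG\in V$. For (b), suppose that $H$ is $\eta$-tangent, and choose $\nu_i\in V$ with $\|\nu_i-h_iG\|_1\le2\eta$.

Write $\nu_i=a_i(F_i-F_i')$ with $F_i,F_i'\in\mathscr C$, and let $F_0$ be the average of these $2r$ distributions. For $0<\alpha<1$ and $s\in R^r$, $|s|\le L$, put
$$G'=(1-\alpha)G+\alpha F_0,\qquad P_s=G'+(1-\alpha)n^{-1/2}\sum s_ih_iG.$$
In both cases the functions $(1-\alpha)h_i\,dG/dG'$ are bounded, and their Gram matrix $J$ in $L^2(G')$ satisfies $J\le I$. So the $P_s$ are probabilities for large $n$, and the experiments $\{P_s^n\}$ converge to $\{N(Js,J)\}$.

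For large $n$, replacing $h_iG$ by $\nu_i$ in the definition of $P_s$ produces a member of $\mathscr C$. Thus $P_s\in\mathscr C$ in case (a), and $P_s\in\mathscr C_n(2\eta r^{1/2}L)$ in case (b).

Estimating $P_s$ amounts to estimating the function $t\mapsto(1-\alpha)\sum s_iG(h_i1_t)$. In the limit experiment with prior $N(0,b^2I)$, the posterior covariance is at least $(1+b^{-2})^{-1}I$. By Anderson's lemma the Bayes risk is at least
$$El\big((1-\alpha)(1+b^{-2})^{-1/2}Z_{G,H}\big).$$
Conditioning the prior on $|s|\le L$ costs at most $\sup l$ times the prior probability of $|s|>L$. Discretizing it costs arbitrarily little. Hence the lower limit of the minimax risk on $\{P_s\}$ is at least $El(Z_{G,H})-\delta$, with $\alpha,b,L$ depending only on $\delta$, $l$ and a bound for $r$.

To bound $r$, take a $q$-grid fitting $G$. Given any $H$, let $H'$ be the span of the $\Pi_H1_{t_j}$. Then $Z_{G,H}-Z_{G,H'}=Z_{G,H\ominus H'}$ vanishes at the $t_j$, so its expected norm is at most $\omega(q)$. Subspaces of an $\eta$-tangent space are $\eta$-tangent. Part (b) follows on choosing $q$, then $L$, then $\eta$ with $2\eta q^{d/2}L\le c$.

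For (a), take $H=T(G)$ and approximate the generators of $H'$ by functions $h$ with $hG\in V$. For (c), use the same families with $l(x)=\int x^2dG$, noting that $P_s\ge(1-2\alpha)G$ for large $n$. QED

## 4. Unbiased Estimators on a Convex Class

In this section the sample space is arbitrary. Fix $\varphi=(\varphi_1,\dots,\varphi_k)$ with $0\le\varphi_j\le1$. Call a function $\psi$ *unbiased* at $F$ if $F\psi=F\varphi$. Put
$$\Sigma(G,H)=\operatorname{Cov}_G(\Pi_H\varphi),\qquad \psi_G=G\varphi+\Pi_{T(G)}\varphi.$$

A *cell* is a nonempty convex $D\subset\mathscr C$ such that, whenever $G\in D$ and $F\in\mathscr C$, the mixture $(1-s)G+sF$ lies in $D$ for all small $s>0$. Two properties follow from the definition.

(4.1) If $u$ is integrable under every $F\in\mathscr C$, then $\{F\in D:|Fu-a|<\varepsilon\}$ is a cell or is empty.

(4.2) If $\psi$ is square integrable and unbiased throughout a cell, it is so throughout $\mathscr C$. Then $V$ annihilates $\psi-\varphi$, so $\Pi_{T(G)}\psi=\Pi_{T(G)}\varphi$ for all $G\in\mathscr C$.

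The next two propositions are proved in the appendix.

**Proposition 4.1.** *Let $D$ be a cell, and let $\chi\ge0$ be convex on $R^k$ with $\liminf_{|x|\to\infty}\chi(x)/|x|^2>0$. There is a measurable $\psi$, square integrable and unbiased on $D$, with*
$$\sup_{F\in D}F\chi(\psi)\le\sup_{G\in D}G\chi(\psi_G).$$

**Proposition 4.2.** *Given $\eta,\varepsilon>0$ there is $M=M(k,\eta,\varepsilon)$ with the following property. For each cell $D$ there is $\psi$, unbiased on $\mathscr C$, with $|\psi|\le M$ and*
$$\sup_{F\in D}\operatorname{tr}\operatorname{Cov}_F\psi\le\varepsilon+\sup\{\operatorname{tr}\Sigma(G,H):G\in D,\ H\ \eta\text{-tangent at }G\}.$$

Each of these controls one number, such as the trace. For a general loss the whole covariance matrix must be controlled, and this is the purpose of the next result.

Fix $0<\varepsilon<1$, a vector $a$, and a cell $D_0$ on which $|F\varphi-a|<\varepsilon$. The observations have law $P$. There are two cases.

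*Case I.* $P=F\in D_0$, and $\sup_{G\in\mathscr C}G\Phi(|\psi_G|^2)\le1$ for a convex increasing $\Phi\ge0$ with $\Phi(x)/x\to\infty$.

*Case II.* $\|P-F\|_1\le cn^{-1/2}$ for some $F\in D_0$, and a number $\eta>0$ is given.

**Proposition 4.3.** *In Case I, and in Case II for a suitable $c=c(k,\eta,\varepsilon)>0$, there is a rule that uses $o(n)$ observations to select one of countably many triples $(\psi,G,H)$, with the following properties.*

(a) *$G\in D_0$. The space $H$ is $T(G)$ in Case I, and is $\eta$-tangent at $G$ in Case II.*

(b) *Let $\bar\psi$ be the mean of $\psi$ over the remaining observations. With probability tending to one, the conditional law of $n^{1/2}(\bar\psi-P\varphi)$ is within $O(\varepsilon^{1/2})+o(1)$ of $N(0,\Sigma(G,H))$ in the bounded Lipschitz metric.*

*Constants in $O(\cdot)$ depend only on $k$. The rates of convergence depend only on $k$, $\varepsilon$, and $\Phi$ or $\eta$.*

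*Proof.* We first define the spaces *of level $i$* at $G$. In Case I the only such space is $T(G)$. In Case II they are the $\eta_i$-tangent spaces, where
$$\eta_0=\eta,\qquad M_i=M(k,\eta_i,\varepsilon),\qquad \eta_{i+1}=\min\{\eta_i,\varepsilon/(M_i+1)\}.$$
Let $s_i(D)\in[0,k]$ be the supremum of $\operatorname{tr}\Sigma(G,H)$ over $G\in D$ and $H$ of level $i$.

At stage $i$ we have a cell $D_i$. Choose an unbiased $\psi$ with
$$(4.3)\qquad \operatorname{tr}\operatorname{Cov}_{F'}\psi\le s_i(D_i)+2\varepsilon\quad\text{for all }F'\in D_i.$$
In Case I use Proposition 4.1 with $\chi(x)=|x-a|^2+\varepsilon\Phi(|x|^2)$. In Case II use Proposition 4.2. These also give, respectively,
$$(4.4)\qquad \sup_{F'\in D_i}F'\Phi(|\psi|^2)\le(k+2)/\varepsilon,\qquad\text{or}\qquad|\psi|\le M_i.$$
By (4.2) in Case I, and by (3.2) and the choice of $\eta_{i+1}$ in Case II,
$$(4.5)\qquad \|\Pi_H(\psi_j-\varphi_j)\|_G\le\varepsilon\quad\text{for all }j\text{ and all }H\text{ of level }i+1.$$

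Average $\psi\psi^{\mathsf T}$ over $[n^{1/2}]$ fresh observations. Round the result, with error at most $\varepsilon/2$, to a rational matrix $A$. Put
$$D_{i+1}=\{F'\in D_i:|F'\psi\psi^{\mathsf T}-A|<\varepsilon\}.$$
If this set is empty, stop and return $\varphi$ with a fixed pair $(G,H)$ satisfying (a). Otherwise it is a cell, by (4.1) and (4.2).

If $s_{i+1}(D_{i+1})\le s_i(D_i)-\varepsilon$, go on to stage $i+1$. If not, choose $G\in D_{i+1}$ and $H$ of level $i+1$ with
$$(4.6)\qquad \operatorname{tr}\Sigma(G,H)>s_i(D_i)-\varepsilon,$$
and return $(\psi,G,H)$.

There are at most $1+k/\varepsilon$ stages. There are countably many possible histories, so all choices can be fixed in advance and the rule is measurable. By (4.4) the weak law of large numbers applies uniformly at each stage. Hence, with probability tending to one, $F$ belongs to every cell constructed. Assume that it does.

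Orthogonal decomposition gives
$$\operatorname{Cov}_G\psi=\operatorname{Cov}_G(\Pi_H\psi)+S$$
with $S$ positive semidefinite. By (4.5) the first term is $\Sigma(G,H)+O(\varepsilon)$. Then (4.3) and (4.6) force $\operatorname{tr}S=O(\varepsilon)$, and therefore $S=O(\varepsilon)$. Both $F$ and $G$ lie in $D_{i+1}$, so the first two moments of $\psi$ under $F$ and $G$ agree within $2\varepsilon$. Thus
$$\operatorname{Cov}_F\psi=\Sigma(G,H)+O(\varepsilon).$$

In Case II take $c$ so that $c(M_i+1)\le\varepsilon$ for all $i\le k/\varepsilon$. Then $\operatorname{Cov}_P\psi-\operatorname{Cov}_F\psi\to0$, and
$$n^{1/2}P(\psi-\varphi)=n^{1/2}(P-F)(\psi-\varphi)=O(\varepsilon).$$
In both cases (4.4) gives Lindeberg's condition uniformly, and (b) follows. QED

## 5. The Asymptotic Minimax Value

Recall that $\mathscr C$ is convex and dominated, with continuous marginals. The integrability condition is
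$$(U)\qquad \lim_{b\to\infty}\ \sup_{G\in\mathscr C}\ \sup_t\int_{\{|\Pi_{T(G)}1_t|>b\}}(\Pi_{T(G)}1_t)^2\,dG=0.$$
Each influence function is integrated only against its own $G$. Nothing is assumed about the way it varies with $G$.

**Theorem 5.1.** *Assume (U). There are estimators $\tilde F_n$ and data dependent members $G_n$ of $\mathscr C$ such that, uniformly in $F\in\mathscr C$,*
$$(5.1)\qquad \|G_n-F\|+\|n^{1/2}(\tilde F_n-F)-Z_n\|\to0\quad\text{in probability}.$$
*Here $Z_n$ is defined on an enlarged probability space and has, given $G_n$, the law of $Z_{G_n}$. For every regular subconvex loss $l$,*
$$(5.2)\qquad \lim_nR_n(\mathscr C,l)=\lim_n\sup_{F\in\mathscr C}E_F\,l(n^{1/2}(\tilde F_n-F))=\sup_{G\in\mathscr C}El(Z_G).$$
*The same estimators are locally asymptotically minimax at every $F_0\in\mathscr C$: if $U_\delta=\{F\in\mathscr C:\|F-F_0\|<\delta\}$, then*
$$(5.3)\qquad \lim_{\delta\downarrow0}\limsup_n\sup_{F\in U_\delta}E_F\,l(n^{1/2}(\tilde F_n-F))=\lim_{\delta\downarrow0}\lim_nR_n(U_\delta,l).$$

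**Theorem 5.2.** *Whether or not (U) holds, for every regular subconvex loss $l$,*
$$\lim_{c\downarrow0}\liminf_nR_n(\mathscr C_n(c),l)=\lim_{c\downarrow0}\limsup_nR_n(\mathscr C_n(c),l)=\Gamma^*(\mathscr C,l).$$

**Theorem 5.3.** *Whether or not (U) holds,*
$$\lim_n\ \inf_{\tilde F}\ \sup_{F\in\mathscr C}\ nE_F\int(\tilde F-F)^2dF=\sup_{G\in\mathscr C}\int\|\Pi_{T(G)}1_t\|_G^2\,dG(t).$$

*Remark 1.* At a radial cluster point in the sense of [13], $T(G)$ is all of $L_0^2(G)$, and $Z_G$ is the Brownian bridge.

*Remark 2.* In general $G_n$ cannot be replaced by $F$ in (5.1); see Example 6a.

*Remark 3.* The estimators need not be df's. On the line they can be made monotone, with values in $[0,1]$, without increasing the Kolmogorov distance. No claim is made about ease of computation.

*Proof of Theorems 5.1 and 5.2.* Proposition 3.1 supplies the lower bounds. For the upper bounds let the observations have law $P$. In Theorem 5.1, $P=F\in\mathscr C$. In Theorem 5.2, $\|P-F\|_1\le cn^{-1/2}$ with $F\in\mathscr C$. All estimates below are uniform in $P$ and $F$.

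*Step 1: the grid.* Fix $q$ and $\varepsilon$. From the first $[n^{1/2}]$ observations choose a $q$-grid with rational cut points, each interval having empirical marginal mass below $3/(2q)$. Put $\varphi_j=1_{t_j}$, and let $a$ be the mean of $\varphi$ over these observations.

Let $D_0$ consist of those $F'\in\mathscr C$ that satisfy $|F'\varphi-a|<\varepsilon$ and give each interval marginal mass below $2/q$. This set is a cell or is empty, and it has countably many possible values. By (2.2) it contains $F$ with probability tending to one. Any two of its members are within $2\varepsilon+4d/q$ in supremum norm. If it is empty, use the sample df and a fixed admissible pair $(G,H)$.

*Step 2: the estimator.* Apply Proposition 4.3 to obtain $(\psi,G,H)$. For Theorem 5.1 use Case I: by (U) and the theorem of de la Vallée Poussin, one $\Phi$ serves for all $q$-grids. For Theorem 5.2 use Case II. With $\hat F$ and $\bar\psi$ computed from the remaining observations, define
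$$(5.4)\qquad \tilde F(t)=\hat F(t)-\hat F(t_j)+\bar\psi_j,\qquad t\in I_j.$$
Put $\xi=n^{1/2}(\bar\psi-P\varphi)$. When $F\in D_0$, (2.3) shows that $n^{1/2}(\tilde F-P)$ differs from the step function $\sum\xi_j1_{I_j}$ by a process whose supremum has $L^2$ norm at most $\omega(q)+o(1)$.

By Proposition 4.3 and Kantorovich duality, $\xi$ can be coupled with a vector $\zeta$ of conditional law $N(0,\Sigma(G,H))$ so that
$$E\min(1,|\xi-\zeta|)\le O(\varepsilon^{1/2})+o(1).$$
Extend $\zeta$ to a process $Z$ with $Z(t_j)=\zeta_j$ and with the conditional law of $Z_{G,H}$. By (3.3),
$$E\min(1,\|n^{1/2}(\tilde F-P)-Z\|)\le2\omega(q)+O(\varepsilon^{1/2})+o(1).$$
Given $0<\delta<1$, choose $q$ large and then $\varepsilon$ small. For all large $n$ we obtain
$$(5.5)\qquad E\|G-F\|+E\min(1,\|n^{1/2}(\tilde F-P)-Z\|)\le\delta.$$

*Step 3: moments.* Put $A=1+\log(1/\delta)$, and replace $\tilde F$ by $\hat F_n$ whenever $n^{1/2}\|\tilde F-\hat F_n\|>A$. By (2.2), (3.3) and (5.5), the probability of replacement tends to zero with $\delta$. The normalized error of the modified estimator has norm at most
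$$\|\alpha_n\|+\|Z\|+A\min(1,\|n^{1/2}(\tilde F-P)-Z\|).$$
Each moment of this quantity is bounded independently of $\delta$, because $A^p\delta$ is bounded. So for each $l$ the risk of the modified estimator differs from $El(Z)$ by an amount that tends to zero with $\delta$.

*Step 4: conclusion.* In Case II, $El(Z)$ is at most the supremum of $El(Z_{G,H})$ over $G\in\mathscr C$ and $\eta$-tangent $H$. For each $\eta$ and $\delta$ the construction works for some $c>0$. This proves Theorem 5.2.

In Case I let $\delta=\delta_n\to0$ slowly enough for (5.5) to remain valid. This gives (5.1) and (5.2). It also shows that the upper limit of the maximum risk on $U_\delta$ is at most $\sup_{G\in U_{2\delta}}El(Z_G)$. Now $U_\delta$ is convex and has the same $V$ as $\mathscr C$. So (5.2), applied to $U_\delta$, gives $\lim_nR_n(U_\delta,l)=\sup_{G\in U_\delta}El(Z_G)$, and (5.3) follows. QED

*Proof of Theorem 5.3.* The right side is $\Gamma_2(\mathscr C)$, so only the upper bound is needed. Carry out Step 1, and put $p_j=\varepsilon+\sup_{G\in D_0}G(I_j)$. The mass of a box is a signed sum of values of the df at its corners, so $p_j=G(I_j)+O(\varepsilon)$ throughout $D_0$.

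Take $\psi$ from Proposition 4.1 with $\chi(x)=\sum p_j(x_j-a_j)^2$, and use (5.4). If $F\in D_0$ then, conditionally on Step 1,
$$E\sum_jF(I_j)\xi_j^2\le F\chi(\psi)+o(1)\le\sup_{G\in D_0}E\int(Z_G\circ\pi)^2dG+O(\varepsilon)+o(1).$$
By (2.3) and (3.3), the square root of the conditional risk is at most
$$\Gamma_2(\mathscr C)^{1/2}+2\omega(q)+O(\varepsilon^{1/2})+o(1).$$

To deal with the event $F\notin D_0$, replace $\tilde F$ by $\hat F$ whenever $n^{1/2}\|\tilde F-\hat F\|>A$, with $A$ fixed. That event then contributes $o(1)$ to the risk. When $F\in D_0$, the vector $\xi$ has bounded second moment, so by (2.2) the cost of replacement tends to zero as $A\to\infty$. Let $n\to\infty$, $A\to\infty$, $\varepsilon\to0$ and $q\to\infty$, in that order. QED

## 6. Examples

### 6a. Known Distribution of $|X|$

Let $\mathscr C$ be the distributions on $[-1,1]$ under which $|X|$ is uniform. Here $V$ consists of the signed measures with bounded odd densities, and
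$$\Pi_{T(G)}1_t=1_t-E_G(1_t\mid|X|).$$
So (U) holds. If $p(y)=G(X>0\mid|X|=y)$, then $Z_G(t)=B\big(\int_{|t|}^1p(1-p)\big)$ with $B$ a Brownian motion. The asymptotic minimax value for the loss $\|x\|$ is therefore $\frac12E\sup_{[0,1]}|B|=(\pi/8)^{1/2}$.

When $p$ takes only the values 0 and 1, $Z_G=0$. Yet every estimator has the same maximum Kolmogorov risk on these distributions as on all of $\mathscr C$. Indeed, given any $p$, replace it on each of $m$ equal intervals by an independent 0–1 variable with the same average. For fixed $n$, as $m\to\infty$, the df converges in probability and the averaged law of the sample converges in total variation. So no estimator has an error close in law to $Z_F$ uniformly in $F$.

### 6b. Known Marginals

Fix $0<a<1$, and let $\mathscr C$ be the distributions on the unit square with uniform marginals and density at least $a$. Pointwise efficient estimation of linear functionals with known marginals is treated in [4].

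Fix $G\in\mathscr C$ and a bounded $\varphi$. Conditional expectation given $X$ reduces the oscillation of a function of $Y$ by the factor $1-a$, and conversely. So the equations
$$u=E_G(\varphi-v\mid X),\qquad v=E_G(\varphi-u\mid Y)$$
have a solution with $\operatorname{osc}u,\operatorname{osc}v\le a^{-1}\operatorname{osc}\varphi$. The bounded function $\varphi-u-v$ is the projection of $\varphi$ on
$$H_0=\{h:E_G(h\mid X)=E_G(h\mid Y)=0\}.$$
In particular, bounded functions are dense in $H_0$.

For bounded $h\in H_0$, the measures $h^+G$ and $h^-G$ have the same bounded marginal densities. Small multiples of them become members of $\mathscr C$ on adding the constant density $a$ and a common product measure. Hence $hG\in V$, and $T(G)=H_0$. Thus (U) holds, and Theorem 5.1 gives the exact asymptotic minimax risk for the bivariate df without any smoothness of the density.

### 6c. Monotone Densities and Failure Rates

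For the shape constrained classes of [9] and [13], convexity yields an exact finite sample statement. Call a convex class of continuous df's on the line *spread out* if, for all $m$ and $\varepsilon$, it contains $F_1,\dots,F_m$ with $\int F_i\,dF_j\ge1-\varepsilon$ whenever $i<j$.

Let the loss be $\int(\tilde F-F)^2dF$, or $g(\|\tilde F-F\|)$ with $g$ continuous, convex and increasing. A step estimator $\tilde F(t)=c_{n\hat F_n(t)}$, with $c_0,\dots,c_n\in[0,1]$, has the same risk at every continuous $F$. Let $\rho_n$ be the least such risk. For the first loss $\rho_n=1/(6(n+2))$ [2]. For minimaxity of best step estimators in the unrestricted class, see [21, 22].

**Proposition 6.1.** *If a class of continuous df's contains a spread out convex class, its minimax risk for either loss equals $\rho_n$ for every $n$. This applies to the decreasing densities on $[0,\infty)$, and to the distributions with increasing, or with decreasing, failure rate.*

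*Proof.* Only the lower bound is needed. We use Ramsey's theorem to reduce to order invariant rules, a device familiar from [14]. An estimator $\tilde F$ may be assumed symmetric in the observations, with values in $[0,1]$.

Take $F_1,\dots,F_m$ as above. For a set $J$ of $n$ indices let $e_J(j)=E\int\tilde F\,dF_j$, where the sample consists of one observation from each $F_i$, $i\in J$. Colour each set $K=\{j_0<\dots<j_n\}$ by the integer parts of the $n+1$ numbers $e_{K\setminus\{j_r\}}(j_r)/\varepsilon$.

Given $M$, for large $m$ there is a homogeneous set of $M$ indices. Rename them $1,\dots,M$. Then there are $c_0,\dots,c_n\in[0,1]$ with
$$|e_J(j)-c_{r(j)}|\le\varepsilon\quad\text{for }j\notin J,\qquad r(j)=\#\{i\in J:i<j\}.$$
The mixture $F=M^{-1}\sum F_j$ is in the class, and $|\int F\,dF_j-j/M|\le\varepsilon+1/M$.

Sample from $F$ by first drawing the indices $J$. They are distinct with probability tending to one as $M\to\infty$. By Jensen's inequality, the risk given $J$ is at least
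$$M^{-1}\sum_{j\notin J}(c_{r(j)}-j/M)^2,\qquad\text{respectively}\qquad g\big(\max_{j\notin J}|c_{r(j)}-j/M|\big),$$
up to an error that vanishes with $\varepsilon+1/M$. As $M\to\infty$, the expectations of these quantities converge, uniformly in $(c_r)$, to the risk of the step estimator at the uniform distribution. This proves the lower bound.

Mixtures of exponentials form a spread out convex class, and they have decreasing densities and decreasing failure rates. Mixtures of uniform distributions on intervals $[1-s,1]$ form another, and they have increasing failure rates. QED

## 7. Necessity of an Integrability Condition

When (U) fails, a bounded number of rare observations can carry much of the Fisher information. The Gaussian bound then overstates their usefulness. In this section $d=1$ and $l(x)=\|x\|$, and we omit $l$ from the notation. The letter $K$ denotes absolute constants.

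**Theorem 7.1.** (a) *Every dominated convex class of continuous df's with $\Gamma=\Gamma(\mathscr C)>0$ satisfies*
$$\limsup_nR_n(\mathscr C)\le K\,\Gamma\,(\log(2+1/\Gamma))^{1/2}.$$

(b) *For every integer $N\ge16$ there is a convex class of absolutely continuous df's with*
$$\Gamma(\mathscr C)\le KN^{-1/2},\qquad \liminf_nR_n(\mathscr C)\ge\tfrac1{32}(N^{-1}\log N)^{1/2}.$$
*So (U) cannot be omitted from Theorem 5.1, and the order in (a) is best possible.*

*Remark.* We do not assert that (U) is necessary for (5.2) in each individual class. When (U) fails, the Kolmogorov value of the unenlarged class is determined here only within the factor in (a).

*Proof.* (a) We have $\operatorname{Var}Z_G(t)\le\frac\pi2\Gamma^2$ for all $G$ and $t$. Carry out Step 1 of Sect. 5 with $q=2+\lceil\Gamma^{-2}\rceil$ and $\varepsilon\le\Gamma/2$. Apply Proposition 4.1 to each coordinate separately, with $\chi(x)=(x-a_j)^2$. This gives unbiased functions $\psi_j$ with variance at most $2\Gamma^2$ on $D_0$.

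In (5.4) replace $\bar\psi_j$ by the median of $b$ block means, where $b$ is the least odd integer with $b\ge\max(3,\log_2q)$. Suppose $F\in D_0$. By Chebyshev's inequality, the probability that some median errs by more than $(1+o(1))x\Gamma(2b/n)^{1/2}$ is at most $q\,2^bx^{-b}\le(4/x)^b$. The conditional risk is therefore at most
$$6\Gamma(2b)^{1/2}+\omega(q)+o(1),$$
which has the required order. The event $F\notin D_0$ is handled as in the proof of Theorem 5.3.

(b) Divide $[0,1]$ into $N$ equal intervals. Let $b_i$ be $+1$ on the left half of the $i$th interval, $-1$ on its right half, and $0$ elsewhere. The primitives $B_i(t)=\int_0^tb_i$ have disjoint supports and maximum $1/(2N)$.

For each integer $m$ with $p_m:=2^{-m}\le1/(4N)$, put $\delta_m=(Np_m)^{1/2}$. Identify $(m,m+1)$ with the cube $(0,1)^N$ by a measure preserving Borel isomorphism, and let $u_1,\dots,u_N$ be the coordinates. Put $L(u)=1/(2u^{1/2})$. Let $F_{m,i}$ have density
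$$1-p_m+\delta_mb_i\ \text{ on }[0,1],\qquad p_mL(u_i)\ \text{ on }(m,m+1).$$
Let $\mathscr C$ be the convex hull of all the $F_{m,i}$.

*The minimax risk.* For large $n$ choose $m$ with $\frac1{16}\log N\le np_m\le\frac18\log N$. Compare $F_{m,i}$ with the density equal to $1-p_m$ on $[0,1]$ and to $p_m$ on $(m,m+1)$. Since $\int L\log L=1-\log2$, the Kullback–Leibler divergence is at most
$$\frac{\delta_m^2}{N(1-p_m)}+p_m(1-\log2)\le2p_m.$$
By Fano's inequality, any rule for identifying $i$ errs with average probability at least $\frac12$. The $F_{m,i}$ are at mutual distance at least $\delta_m/(2N)$. Hence
$$R_n(\mathscr C)\ge\frac{n^{1/2}\delta_m}{8N}\ge\frac1{32}\Big(\frac{\log N}{N}\Big)^{1/2}.$$

*The Gaussian bound.* Let $G=\sum\lambda_{m,i}F_{m,i}$. Put $w_i=\max(1/N,\sum_m\lambda_{m,i})$, so that $\sum w_i\le2$. Define
$$\kappa_i=1+\tfrac12\log(1/w_i),\qquad a_i=e^{-8}w_i^2,\qquad g_i(u)=L(u)1_{\{u>a_i\}}-(1-a_i^{1/2}).$$
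Integration over $(0,1)$ gives
$$\int g_i=0,\qquad\int g_iL\ge\kappa_i,\qquad\int g_i^2\le\kappa_i+1,\qquad w_i\int g_i^2L\le\tfrac14e^4+1\le15.$$

Let $\psi_i=\delta_mg_i(u_i)/(p_m\int g_iL)$ on each $(m,m+1)$, and $\psi_i=0$ elsewhere. Then $F_{m,j}\psi_i$ equals $\delta_m$ if $j=i$ and $0$ otherwise. Also
$$G\psi_i^2\le N(\kappa_i+16)/\kappa_i^2\le17N/\kappa_i.$$
For $0\le t\le1$, every $F\in\mathscr C$ satisfies $F(t)=tF(1)+\sum B_i(t)F\psi_i$. So $1_t-t1_1-\sum B_i(t)\psi_i$ is orthogonal to $T(G)$, and
$$Z_G(t)=tZ_G(1)+\sum B_i(t)\zeta_i,\qquad \zeta_i=W(\Pi_{T(G)}\psi_i).$$
For $x^2\ge68$,
$$\Pr(\max_i|\zeta_i|>xN^{1/2})\le\sum_i2e^{-x^2\kappa_i/34}\le2e^{-x^2/34}\sum_iw_i\le4e^{-x^2/34}.$$
Thus $E\|\sum B_i\zeta_i\|\le KN^{-1/2}$.

Finally, $1-G(1)\le1/(4N)$. Comparison with the Brownian bridge, as in (3.3), gives $E\sup_{t\ge1}|Z_G(t)|\le KN^{-1/2}$. Hence $\Gamma(\mathscr C)\le KN^{-1/2}$. QED

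## 8. Appendix

(a) *Proof of Proposition 4.1.* Let $t$ be the right side of the asserted inequality. If $t=\infty$, take $\psi=\varphi$.

Otherwise, first consider finitely many $F_1,\dots,F_r\in D$. If $G=\sum w_iF_i$ with all $w_i>0$, then $dF_i/dG-1$ is bounded and lies in $T(G)$. Consequently $\psi_G$ is unbiased at every $F_i$, and $\sum w_iF_i\chi(\psi_G)\le t$.

Let $S\subset[0,\infty)^r$ consist of the vectors that dominate $(F_i\chi(\psi))_{i\le r}$ for some $\psi$ unbiased at all the $F_i$. This set is convex. Suppose it misses $(-\infty,t+\gamma)^r$ for some $\gamma>0$. Separation gives a probability vector $w$ with $w\cdot v\ge t+\gamma$ on $S$. Mixing $w$ with a small multiple of the uniform vector gives a strictly positive probability vector $w'$ with $w'\cdot v>t$ on $S$. This contradicts the preceding paragraph.

So for each finite subset of $D$ and each $\gamma>0$ there is a function, unbiased on that subset, with $F\chi(\psi)\le t+\gamma$ there. These functions form a net that is eventually bounded in each $L^2(F)$, $F\in D$. Along one ultrafilter refining the net, take the weak limit $\psi^F$ in each $L^2(F)$. It is unbiased at $F$, and $F\chi(\psi^F)\le t$ by weak lower semicontinuity.

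Any two of these limits, $\psi^F$ and $\psi^{F'}$, agree almost everywhere for $F\wedge F'$, since both are the weak limit in $L^2(F\wedge F')$. By the Halmos–Savage theorem, some sequence $F_1,F_2,\dots$ in $D$ has the same common null sets as $D$. Put $\psi=\psi^{F_i}$ on the set where $F_i$ is the first member with positive density, and $\psi=0$ elsewhere. Then $\psi=\psi^F$ almost everywhere for each $F\in D$. QED

(b) *Proof of Proposition 4.2.* The functions $\psi$ that are unbiased on $\mathscr C$ and bounded by a given constant form a convex, weak\* compact subset of $L^\infty(\mu)^k$. The quantity $\operatorname{tr}\operatorname{Cov}_G\psi$ is convex and lower semicontinuous in $\psi$, and concave in $G$. Under these conditions the minimum over $\psi$ and the supremum over $G$ commute [7]. It is therefore enough to treat one $G$, with a bound on $\psi$ depending only on $k,\eta,\varepsilon$.

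Let
$$Q=\{u-Gu:\ \|u\|_{L^\infty(\mu)}\le1,\ \nu u=0\text{ for all }\nu\in V\}.$$
Its members are bounded by 2 and have mean zero throughout $\mathscr C$. As a subset of $L_0^2(G)$, it is convex, symmetric and weakly compact. By the Hahn–Banach theorem,
$$(8.1)\qquad \inf_{\nu\in V}\|hG-\nu\|_1=\max_{u\in Q}\langle h,u\rangle_G,\qquad h\in L_0^2(G).$$

Choose $0<\beta<1$ with $3k\beta\le\varepsilon$. Put
$$e(m)=\sum_j\operatorname{dist}^2(\varphi_j-G\varphi_j,\,mQ).$$
This is a nonincreasing function with values in $[0,k]$. So one of the numbers $m=2^i/\eta$, $0\le i\le k/\beta^2$, satisfies $e(m)-e(2m)\le\beta^2$.

Let $u_j$ be the point of $2mQ$ nearest to $\varphi_j-G\varphi_j$. Put
$$r_j=\varphi_j-G\varphi_j-u_j,\qquad\lambda_j=\max_{u\in Q}\langle r_j,u\rangle_G.$$
The nearest point property gives $\langle r_j,u_j\rangle_G=2m\lambda_j$. Hence for every $u\in mQ$,
$$\|\varphi_j-G\varphi_j-u\|_G^2\ge\|r_j\|_G^2+2\langle r_j,u_j-u\rangle_G\ge\|r_j\|_G^2+2m\lambda_j.$$
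Summing over $j$ gives $2m\sum\lambda_j\le\beta^2$.

Let $H$ be spanned by the left singular vectors of the map $c\mapsto\sum c_jr_j$ whose singular values are at least $\beta$. It consists of bounded functions. A unit vector $h\in H$ has the form $\sum c_jr_j$ with $|c|\le1/\beta$, so
$$\max_{u\in Q}\langle h,u\rangle_G\le\beta^{-1}\sum\lambda_j\le\beta/(2m)\le\eta.$$
By (8.1), $H$ is $\eta$-tangent. The same inequality gives $\|\Pi_Hu_j\|_G\le\beta$.

Now $\psi_j=\varphi_j-u_j$ is unbiased on $\mathscr C$ and bounded by $1+4m$. Since $\|\Pi_H\varphi_j\|_G\le\frac12$,
$$\operatorname{tr}\operatorname{Cov}_G\psi=\sum\|r_j\|_G^2\le k\beta^2+\sum(\|\Pi_H\varphi_j\|_G+\beta)^2\le\operatorname{tr}\Sigma(G,H)+3k\beta.$$
QED
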